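# APPROXIMATE BLOCK CROSS-VALIDATION IN HIGH DIMENSION WITH SERIALLY CORRELATED GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stoica, Eykhoff, Janssen and Söderström approximated cross-validation over $k$ blocks of length $m$ from a single fit, for a fixed number of parameters. We let the number of parameters be comparable with the record length, or larger. The models are linear predictors with smooth convex losses. The regressors are Gaussian, suitably scaled, with exponentially decaying correlations, and curvature comes from a ridge penalty or from the losses.

For bounded scores, the usual Newton-step approximation is shown to have worst-case error of exact order $1/k+1/m$. Under serial correlation it can fail altogether for leave-one-out. We propose a single-fit criterion whose error is $O_p\big((1+m^{-1}\ln k)^2/k\big)$ for every block length. The order $1/k$ cannot be improved for this criterion. The upper bounds hold simultaneously for all output sequences, so feedback is allowed and no true system is postulated.

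## 1 INTRODUCTION AND REVIEW OF LITERATURE

Let a system be observed at $N=km$ instants, and let a model structure with $d$ parameters be fitted to the record. To assess the structure one may delete, in turn, each of $k$ consecutive blocks of length $m$, refit, and add up the losses on the deleted blocks. Call the sum $C_I$.

Stoica et al. (1985, Theorem 3.1), extending Stone (1977), approximated $C_I/N$ by a criterion $C_1$ that requires no refitting. Their remainder is $O(1/(k^2m))$. The theorem admits dependent data and any block length, but $d$ is fixed. When $d$ is proportional to $N$, the criterion $C_1$ is inaccurate even for least squares (Remark 3.1).

Later work is summarized in Table 1. Much of it replaces each refit by one Newton step (Pregibon, 1981; Beirami et al., 2017), and it falls into three groups.

The bounds of Giordano et al. (2019) and Wilson et al. (2020) are deterministic, and so permit dependence; see also Ghosh et al. (2020). Their constants grow with the dimension.

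Rad and Maleki (2020) justified the Newton step for $d$ proportional to $N$. Bellec (2025, 2026) and Lin et al. (2026) treat nonsmooth penalties. These results concern independent observations and $m=1$.

For deletion of $m$ independent observations, Zou et al. (2025) obtain a one-step parameter error of order $(m^3/N)^{1/2}$, up to logarithms. Rubinstein and Hopkins (2026) obtain sharp rates for Gaussian logistic regression when $d,m\ll\sqrt N$.

We know of no result that combines high dimension with either serial dependence or blocks of every length $m=o(N)$. Both are treated here, under assumptions A1–A3 below and with bounded scores.

- The Newton step has error $O_p(1/k+1/m)$, and both terms occur. For independent regressors the error is $O_p(1/k)$ for every $m$.
- The term $1/m$ is removed by keeping the exact losses at $O(\ln k)$ instants beside the deleted block. The price is a factor $(1+m^{-1}\ln k)^2$.
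- The bounds are uniform over the outputs, which may be arbitrary functions of the regressors.

Our model class is narrower than the general smooth structures of Stoica et al. The gain is in dimension and in uniformity. The proof does not use independence between a block and the remaining data. It uses the fact that the outputs act through a number of variables nearly proportional to $N$, which is few enough for Gaussian concentration to control all their values at once.

Section 2 gives the assumptions and some auxiliary results. Section 3 introduces the criterion and proves the main theorem. Section 4 establishes the lower bounds, and section 5 concludes.

## 2 PRELIMINARIES AND BASIC ASSUMPTIONS

Let $\varphi_t\in\mathbb R^d$ be the regressor at time $t$, and let $\rho_t(z)$ be the loss of predicting $z$ at that time. The estimate is

$$\hat\theta=\arg\min_\theta\Big\{V(\theta)+\frac\lambda2|\theta|^2\Big\},\qquad V(\theta)=\frac1N\sum_{t=1}^N\rho_t(\varphi_t^T\theta).\tag{2.1}$$

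The output $y_t$ enters through $\rho_t$. Examples are $(y_t-z)^2$, $\ln\cosh(y_t-z)$ and the logistic loss. We take $N=km$ with $k\ge2$, and put $I_p=\{(p-1)m+1,\dots,pm\}$.

The assumptions involve one constant $K\ge2$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

**A1:** The $\varphi_t$ are jointly Gaussian with zero mean, and $\Sigma_{tj}=E\varphi_t\varphi_j^T$ satisfies

$$\|\Sigma_{tj}\|\le Ke^{-|t-j|/K},\qquad \|\Sigma_{tj}\|_*\le KNe^{-|t-j|/K}.$$

**A2:** Each $\rho_t$ is of class $C^4$, with $a\le\rho_t''\le K$ and $|\rho_t'''|,|\rho_t''''|\le K$.

**A3:** One of the following holds.

(i) $a=0$ and $1/K\le\lambda\le K$.

(ii) $a=1/K$, $0\le\lambda\le K$ and $d\le(1-1/K)(N-m)$. Moreover, for each unit vector $\theta$, the conditional variance of $\varphi_t^T\theta$ given $\{\varphi_j^T\theta:j<t\}$ is at least $1/K$.

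**Remark 2.1** The second bound in A1 follows from the first if $d\le N$. For $d>N$ it follows after multiplying the regressors by $\sqrt{N/d}$. A typical example is a model with many channels and a bounded number of lags. A growing number of lags of one signal is not covered. ●

**Remark 2.2** Nothing is assumed about the relation between the losses and the regressors. In particular, $\varphi_t$ may contain past outputs, provided A1 holds. Stationarity is not needed. ●

Let $X$ be the matrix with rows $x_t^T=\varphi_t^T/\sqrt N$, and let $X_{-p}$ be $X$ without the rows in $I_p$.

A nonnegative function $\Xi$ of $X$ is called *moderate* if, for each $q\ge1$, we have $E\Xi^q\le C(K,q)$ whenever $N\ge N_0(K,q)$. Sums and products of moderate variables are moderate. We write $Y\lesssim Y'$ if $Y\le\Xi Y'$ for a moderate $\Xi$. This $\Xi$ never depends on the losses, on the block index, or on the variables over which a bound is said to be uniform. The letters $C,c$ denote positive constants that depend only on $K$. Throughout, $N$ is at least a constant depending on $K$.

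In the lemmas we suppose $\lambda>0$. The case $\lambda=0$ will follow by a limit.

By A1, the covariance matrix of the whole regressor record has norm at most $C$. Hence $X$ is a linear function of a standard Gaussian vector $\xi$, and increments satisfy

$$\|\mathrm dX\|_F\le CN^{-1/2}|\mathrm d\xi|.\tag{2.2}$$

Let $\xi'$ be an independent copy of $\xi$. Besides Gaussian concentration for Lipschitz functions (Ledoux, 2001), we use two standard facts about smooth maps whose derivatives grow polynomially.

The first is the Maurey–Pisier inequality (Pisier, 1986). For vector-valued $f$ and convex $\Psi$,

$$E\,\Psi\big(f(\xi)-Ef\big)\le E\,\Psi\big(\tfrac\pi2f'(\xi)\xi'\big).\tag{2.3}$$

For scalar $f$ it gives $E|f-Ef|^q\le C_qE|\nabla f|^q$. It extends to suprema over continuous families by monotone convergence.

The second is the covariance identity

$$\operatorname{Cov}(f_1,f_2)=\int_0^1E\big\langle\nabla f_1(\xi_r),\nabla f_2(\xi)\big\rangle\,dr,\qquad \xi_r=r\xi+\sqrt{1-r^2}\,\xi'.\tag{2.4}$$

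The next lemma is a form of Dudley's (1967) chaining argument.

**Lemma 2.1** Let $\tau$ range over a subset of the unit ball of an $n$-dimensional normed space. Let $L_\tau$ be linear maps between Euclidean spaces, with $\|L_\tau\|\le\sigma$ and $\|L_\tau-L_{\tau'}\|\le\sigma\|\tau-\tau'\|$. Let $\Phi\ge0$ be convex and 2-Lipschitz, and put $\mu=\sup_{\|L\|\le3\sigma}E\Phi(L\xi)$. Then

$$\big[E\sup_\tau\Phi(L_\tau\xi)^q\big]^{1/q}\le\mu+C_q\sigma\sqrt n .$$

*Proof:* For $i\ge1$ take a $2^{-i}$-net with at most $(3\cdot2^i)^n$ points, and let $\tau_i$ be its point nearest to $\tau$. With $L_{\tau_0}=0$,

$$L_\tau=\sum_{i\ge1}2^{-i}M_i,\qquad M_i=2^i(L_{\tau_i}-L_{\tau_{i-1}}),\qquad\|M_i\|\le3\sigma .$$

Convexity gives $\Phi(L_\tau\xi)\le\sum_i2^{-i}\Phi(M_i\xi)$. There are at most $(3\cdot2^i)^{2n}$ possible maps $M_i$. By concentration and a union bound, the largest of the corresponding $\Phi(M_i\xi)$ has $L^q$ norm at most $\mu+C_q\sigma\sqrt{ni}$. Summing over $i$ proves the lemma. ●

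Let $\mathcal D$ be the set of diagonal $N\times N$ matrices with diagonal entries in $[a,K]$. Call a diagonal matrix *$p$-admissible* if its diagonal entries lie in $[0,K]$ on $I_p$ and in $[a,K]$ elsewhere. For such a matrix put

$$Q(D)=(X^TDX+\lambda\,\mathrm{Id})^{-1},\qquad A(D)=XQ(D)X^T .$$

The normal equations give the identity

$$w=A(D')v\quad\Longrightarrow\quad w=A(D)\,[\,v+(D-D')w\,].\tag{2.5}$$

**Lemma 2.2** We have $\|X\|\lesssim1$. Also $\|Q(D)\|\lesssim1$, uniformly over all $p$ and all $p$-admissible $D$.

*Proof:* For a unit vector $v$, A1 gives $E|X^Tv|^2\le C$. Concentration, (2.2) and a $\frac12$-net of the unit sphere of $\mathbb R^N$ show that $\|X\|$ is moderate. Under A3(i) the second claim is immediate.

Under A3(ii) put $n=N-m\ge N/2$. For a unit $\theta$, the density of $(\varphi_t^T\theta)_{t\notin I_p}$ is at most $C^n$. Hence $\Pr(|X_{-p}\theta|\le2x)\le(Cx)^n$. For $x\le1$, a net of mesh $x^{1+1/(2K)}$ on the unit sphere of $\mathbb R^d$ gives

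$$\Pr\Big(\min_p\sigma_{\min}(X_{-p})\le x,\ \|X\|\le x^{-1/(2K)}\Big)\le k\big(3x^{-1-1/(2K)}\big)^d(Cx)^n\le\big(C'x^{1/(2K)}\big)^n .$$

Since $\|X\|$ is moderate, so is $\max_p\sigma_{\min}(X_{-p})^{-1}$. Finally, $X^TDX\succeq aX_{-p}^TX_{-p}$. ●

Every derivative of $Q$ or $A$ with respect to $(X,D)$ is a sum of products of $X$, $Q$, $D$, the increments and their transposes. Its operator norm is therefore $\lesssim$ the product of the norms of the increments. The same bound holds for its Frobenius norm if one increment is measured in that norm. We use this without further comment.

For nonrandom $D\in\mathcal D$ define

$$\bar A(D)=EA(D),\qquad A^\circ(D)=A(D)-\bar A(D).$$

These functions of $D$ will later be evaluated at a random argument. The next lemma shows that $\bar A(D)$ is nearly a band matrix. Its proof uses Gaussian integration by parts, as in Pastur and Shcherbina (2011), and the conjugation argument of Combes and Thomas (1973).

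**Lemma 2.3** For each $D\in\mathcal D$ there is a nonrandom matrix $R=R(D)\succeq0$ with the following properties.

(a) For every diagonal $D'$ with diagonal entries in $[0,K]$, the $(t,j)$ entries of $R$ and of $(\mathrm{Id}+RD')^{-1}$ are at most $Ce^{-c|t-j|}$ in absolute value.

(b) The matrix $B=(\mathrm{Id}+RD)^{-1}R$ satisfies $\|\bar A(D)-B\|\le CN^{-1/2}$.

If the $\varphi_t$ are independent, $R$ is diagonal.

*Proof:* Let $X'$ be an independent copy of $X$. Put $\hat R=E[X'QX'^T\mid X]$ and $R=E\hat R$. Then $\hat R_{tj}=N^{-1}\operatorname{tr}(Q\Sigma_{jt})$. This gives the last assertion, and also $|R_{tj}|\le Ce^{-|t-j|/K}$.

With $S=D'^{1/2}$,

$$(\mathrm{Id}+RD')^{-1}=\mathrm{Id}-RS(\mathrm{Id}+SRS)^{-1}S,$$

which has norm at most $C$. Conjugation by $\operatorname{diag}(e^{\pm ct})$ leaves $D'$ unchanged. For small $c$ it changes $R$ by a matrix of norm at most $Cc$, as the row and column sums show. The conjugated inverse is therefore bounded too, and (a) follows.

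For (b), let $u,v$ be nonrandom unit vectors. Integration by parts gives

$$E\,u^TAv=E\,u^T\hat R(\mathrm{Id}-DA)v-E\,u^TX'MX'y,\qquad M=QX^TD,\quad y=QX^Tv.\tag{2.6}$$

Given $X$, the last expectation is $\operatorname{tr}(MY)$, where row $t$ of $Y$ is $N^{-1}\sum_ju_jy^T\Sigma_{tj}$. We have $\|Y\|_F\le C|y|/N$ and $\|M\|_F\le\sqrt N\|M\|$. This term is thus at most $CN^{-1/2}$ in absolute value.

Next, A1 gives $\|\Sigma_{jt}\|_F\le K\sqrt Ne^{-|t-j|/K}$. By (2.2) and (2.3), the standard deviation of $\hat R_{tj}$ is at most $CN^{-1}e^{-|t-j|/K}$. Hence $E|(\hat R-R)u|^2\le CN^{-2}$, and $\hat R$ may be replaced by $R$ in (2.6) at a cost of $C/N$. It follows that

$$\|(\mathrm{Id}+RD)\bar A-R\|\le CN^{-1/2},$$

which proves (b). ●

## 3 THE CROSS-VALIDATION CRITERION

The quantity to be approximated is

$$C_I=\sum_{p=1}^k\sum_{t\in I_p}\rho_t(\varphi_t^T\hat\theta_p),\qquad \hat\theta_p=\arg\min_\theta\Big\{\frac1N\sum_{t\notin I_p}\rho_t(\varphi_t^T\theta)+\frac\lambda2|\theta|^2\Big\}.\tag{3.1}$$

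The full fit provides

$$z_t=\varphi_t^T\hat\theta,\qquad g_t=\rho_t'(z_t),\qquad D_t=\rho_t''(z_t),\qquad D=\operatorname{diag}(D_t),\qquad A=A(D).$$

The $g_t$ are the *scores*, and we put $b=\max(1,\max_t|g_t|)$. For the log-cosh and logistic losses, $b=1$.

Let $g^{(p)}$ equal $g$ on $I_p$ and zero elsewhere. In this notation the criterion of Stoica et al. is

$$C_1=V(\hat\theta)+P,\qquad P=\sum_pP_p,\qquad P_p=\frac1N\,g^{(p)T}Ag^{(p)} .\tag{3.2}$$

**Remark 3.1** For $\rho_t(z)=(y_t-z)^2/2$ and $m=1$, the deleted residual has absolute value $|g_t|/(1-A_{tt})$. Hence

$$\frac1NC_I-C_1\ge\frac3{2N}\sum_tg_t^2A_{tt}^2 .$$

For $\lambda=0$ the $A_{tt}$ have average $d/N$. A different criterion is therefore needed in high dimension. ●

Fix an integer $h\ge0$, and let $J_p$ consist of the instants within distance $h$ of $I_p$. Put

$$n_t(x)=\rho_t'(z_t+x)-g_t-D_tx .$$

For each $p$ solve the following system, which has at most $m+2h$ unknowns:

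$$u_{tp}=\sum_{j\in I_p}A_{tj}(g_j+D_ju_{jp})-\sum_{j\in J_p\setminus I_p}A_{tj}\,n_j(u_{jp}),\qquad t\in J_p .\tag{3.3}$$

The proposed criterion is

$$\boxed{\,C(h)=\frac1N\sum_{p=1}^k\sum_{t\in I_p}\rho_t(z_t+u_{tp})\,}\tag{3.4}$$

To interpret (3.3), take the minimization in (3.1) and replace each $\rho_t$ with $t\notin J_p$ by its second-order Taylor polynomial at $z_t$. Call this the *surrogate problem*.

Write $\Delta=\sqrt N(\theta-\hat\theta)$ and $u=X\Delta$. The stationarity condition of the surrogate problem is $\Delta=Q(D)X^Tf$. Here $f_j=g_j+D_ju_j$ on $I_p$, $f_j=-n_j(u_j)$ on $J_p\setminus I_p$, and $f_j=0$ elsewhere. Thus solutions of (3.3) correspond to stationary points. The surrogate problem is strongly convex, so (3.3) has exactly one solution.

For $h=0$ the system is linear, and $C(0)$ is the Newton-step criterion. For any $h$, only one $d\times d$ factorization and a band of $A$ are needed.

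**Remark 3.2** Burman et al. (1994) and Racine (2000) delete a margin around the check block, which changes the exact criterion. Here the margin stays in the estimation sample, and the target remains (3.1). ●

**Theorem 3.1** Let A1 and A3 hold, and let $k\ge2$, $m\ge1$, $h\ge0$ and $N\ge N_0(K)$. There are a constant $c>0$, depending only on $K$, and a moderate variable $\Xi$ such that the following hold almost surely, simultaneously for all losses satisfying A2.

(a) The error of the criterion satisfies

$$\boxed{\ \Big|\frac1NC_I-C(h)\Big|\le\Xi\,b^4\Big[\frac{(1+h/m)^2}{k}+\frac{e^{-ch}}{m}\Big]\ }\tag{3.5}$$

The same bound holds for $N^{-1}\sum_p\sum_{t\in I_p}(\varphi_t^T\hat\theta_p-z_t-u_{tp})^2$. If the $\varphi_t$ are independent, the term $e^{-ch}/m$ can be omitted.

(b) In addition,

$$\Big|\frac1NC_I-C(h)\Big|\le\Xi\Big[\frac dN\,P+\sum_pP_p^{3/2}\Big].\tag{3.6}$$

Part (a) is the main assertion. Part (b) sharpens it when $d/N$ is small.

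The proof needs two further lemmas. Put

$$\eta=1+h/m,\qquad s=\eta\sqrt m,\qquad\psi(x)=\min(x^2,x^4),\qquad\Gamma(x,y)=\sin^2x\,\sin y .$$

Write $\sum'$ for $\sum_p\sum_{t\notin J_p}$. For $\kappa\ge1$ we have

$$\psi(x+y)\le16[\psi(x)+\psi(y)],\qquad\psi(\kappa x)\le\kappa^4\psi(x),\qquad\min(1,x^2)\,y^2\le\psi(x)+\psi(y),\tag{3.7}$$

$$|\nabla\Gamma(x,y)|^2\le C[\psi(x)+\psi(y)],\qquad\|\nabla^2\Gamma(x,y)\|\le C\min(1,|x|+|y|).\tag{3.8}$$

Let $\mathcal F$ be the set of $N\times k$ matrices whose $p$th column is supported on $J_p$ and has norm at most $\sqrt m$.

**Lemma 3.1** Uniformly over $D\in\mathcal D$, $F,G\in\mathcal F$ and $\alpha\in[-K,K]^N$, the matrices $U=A^\circ(D)F$ and $W=A^\circ(D)G$ satisfy

$$\sum_{t,p}\psi(U_{tp})+\sum_p\sum_{t\in J_p}U_{tp}^2\lesssim s^2,\tag{3.9}$$

$$\Big|{\sum}'\alpha_t\,\Gamma(U_{tp},W_{tp})\Big|\lesssim s^2 .\tag{3.10}$$

*Proof:* Let $\tau=(D,\alpha,F,G)$. Define $\|\tau\|$ as the largest of the numbers $|D_t|/K$, $|\alpha_t|/K$, and the column norms of $F$ and $G$ divided by $\sqrt m$. Then $\tau$ ranges over a convex subset of a unit ball of dimension $n\le CN\eta$.

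Each instant lies in at most $C\eta$ of the sets $J_p$, so $\|F\|\le C\sqrt{m\eta}$. Put $\sigma=\sqrt{m\eta/N}$, and note that $\sigma\sqrt n\le Cs$.

Let $L_{D,F}$ be the derivative of $\xi\mapsto A(D)F$, with the Frobenius norm on its range. By (2.2), both its norm and its Lipschitz constant in $\tau$ are $\lesssim\sigma$.

*Proof of (3.9).* Define

$$\Phi(U)=\Big[\sum_{t,p}\Big(\sqrt{1+U_{tp}^2}-1\Big)^2\Big]^{1/2}+\Big[\sum_p\sum_{t\in J_p}U_{tp}^2\Big]^{1/2}.$$

This function is convex and 2-Lipschitz, and $\Phi^2$ is comparable with the left side of (3.9). If $\|L\|\le3\sigma$, each entry of $L\xi'$ has variance at most $9\sigma^2$. Hence

$$E\Phi(L\xi')\le C\sigma^2\sqrt{Nk}+C\sigma\sqrt{N\eta}\le Cs .$$

If $\sigma$ is multiplied by a factor $\Xi\ge1$, this bound is multiplied by at most $\Xi^2$.

Apply (2.3) to the convex functional $(\sup_\tau\Phi)^q$, and then apply Lemma 2.1 conditionally on $\xi$. This shows that $\sup_\tau\Phi(U)/s$ is moderate, which is (3.9).

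Let a dot denote differentiation with respect to $\tau$ in a direction of unit norm. Then

$$\dot U=-\big[A\dot DA-E(A\dot DA)\big]F+A^\circ\dot F .$$

The preceding argument also applies to $A\dot DAF$, with $\dot D$ as an additional parameter. Uniformly in $\tau$ and in the direction, we therefore have

$$\sum_{t,p}\big[\psi(\dot U_{tp})+\psi(\dot W_{tp})\big]\lesssim s^2 .\tag{3.11}$$

*The mean in (3.10).* Denote the sum in (3.10) by $Z_\tau$, and fix $\tau,t,p$. As functions of $\xi$, the centred variables $U_{tp}$ and $W_{tp}$ have gradients of norm $\lesssim\sqrt{m/N}=k^{-1/2}$. Their Hessians have operator norm $\lesssim\sqrt m/N\le k^{-1}$. By (2.3), their fourth moments are at most $Ck^{-2}$.

For the third moment we argue as in Chatterjee's (2009) second-order Poincaré inequality. By (2.4),

$$E\,U_{tp}^2W_{tp}=2\int_0^1E[U_{tp}T_r]\,dr,\qquad T_r=\langle\nabla W_{tp}(\xi_r),\nabla U_{tp}(\xi)\rangle .$$

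Applying (2.3) in the variables $(\xi,\xi')$ gives $\operatorname{Var}T_r\le Ck^{-3}$. Since $U_{tp}$ is centred, $|EU_{tp}^2W_{tp}|\le Ck^{-2}$.

Moreover, $|\Gamma(x,y)-x^2y|\le C(x^4+y^4)$. Summing over $t$ and $p$ gives

$$|EZ_\tau|\le CNk\cdot k^{-2}=Cm\le Cs^2 .$$

*The fluctuation in (3.10).* Let $Y_1$ and $Y_2$ have entries $\alpha_t\Gamma_x(U_{tp},W_{tp})$ and $\alpha_t\Gamma_y(U_{tp},W_{tp})$ for $t\notin J_p$, and zero entries otherwise. Then

$$\nabla_\xi Z_\tau=L_{D,F}^*Y_1+L_{D,G}^*Y_2 .$$

By (3.8) and (3.9), $\|Y_i\|_F\lesssim s$. By (3.7), (3.8), (3.9) and (3.11), $\|\dot Y_i\|_F\lesssim s$. So both the norm of $\nabla_\xi Z_\tau$ and its Lipschitz constant in $\tau$ are $\lesssim\sigma s$.

Apply (2.3), and then Lemma 2.1 conditionally on $\xi$ with $\Phi=|\cdot|$. We obtain

$$\sup_\tau|Z_\tau-EZ_\tau|\lesssim\sigma s\sqrt n\le Cs^2,$$

which completes the proof. ●

Call a family of vectors $v_p$, supported on $I_p$, *flat* if it has a decomposition $v_p=v_p'+v_p''$, with both parts supported on $I_p$, such that

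$$|v_p|\lesssim b\sqrt m,\qquad|v_p'|_\infty\lesssim b,\qquad\sum_p|v_p''|^2\lesssim b^2s^2 .$$

Put $\Lambda=s^2+ke^{-ch}$, with $c$ sufficiently small. If the regressors are independent, put $\Lambda=s^2$. Thus $\Lambda/N$ is the bracket in (3.5).

**Lemma 3.2** Let $(v_p)$ be flat. Let $D^{[p]}$ be $p$-admissible and equal to $D$ outside $J_p$, and put $w_p=A(D^{[p]})v_p$. Then the restrictions of the $w_p$ to $I_p$ form a flat family. Moreover, there is a moderate $\Xi_0\ge1$ such that, for each $\kappa\ge\Xi_0b$, some $F\in\mathcal F$ satisfies

$${\sum}'\Big[\frac{w_{tp}}\kappa-\big(A^\circ(D)F\big)_{tp}\Big]^2\lesssim\Lambda .\tag{3.12}$$

*Proof:* By (2.5), $w_p=Af_p$ with $f_p=v_p+(D-D^{[p]})w_p$. This vector is supported on $J_p$, and $|f_p|\le\Xi_0b\sqrt m$ for a moderate $\Xi_0\ge1$. Let $F$ have columns $f_p/\kappa$.

Take $R$ and $B$ from Lemma 2.3. By part (b) of that lemma,

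$$\sum_p|(\bar A-B)f_p|^2\lesssim b^2 .\tag{3.13}$$

Let $r_p$ equal $(A-B)f_p$ on $J_p$ and zero elsewhere. The second term of (3.9), together with (3.13), gives $\sum_p|r_p|^2\lesssim b^2s^2$.

The vector $w_p^*=Bf_p+r_p$ agrees with $w_p$ on $J_p$. Hence $f_p=v_p+(D-D^{[p]})w_p^*$. Multiplying the definition of $w_p^*$ by $\mathrm{Id}+RD$ gives

$$(\mathrm{Id}+RD^{[p]})\,w_p^*=Rv_p+(\mathrm{Id}+RD)\,r_p .$$

Consequently $w_p^*=w_p'+w_p''$, where

$$w_p'=(\mathrm{Id}+RD^{[p]})^{-1}Rv_p',\qquad\sum_p|w_p''|^2\lesssim b^2s^2 .$$

Lemma 2.3(a) gives $|w_{tp}'|\lesssim b\,e^{-c\operatorname{dist}(t,I_p)}$. This proves flatness. It also gives $\sum'(w_{tp}')^2\lesssim b^2ke^{-ch}$, and this sum is zero if $R$ is diagonal.

Outside $J_p$ we have

$$w_p-A^\circ f_p=\bar Af_p=w_p^*+(\bar A-B)f_p .$$

The preceding estimates and (3.13) now give (3.12). ●

*Proof of Theorem 3.1:* It is enough to treat $\lambda>0$. Indeed, under A3(ii) none of our moment bounds depends on $\lambda$, and for given losses all the fitted quantities are continuous at $\lambda=0$. One may then take the lower limit of $\Xi$ along a sequence $\lambda\downarrow0$ and use Fatou's lemma.

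*Step 1: the error in one block.* Fix $p$, and omit it from the notation where possible. Let $u\in\mathbb R^N$ be the change of the fitted values in the surrogate problem, and let $u+e$ be their exact change.

We have $u=A(D')g^{(p)}$. Here $D'$ is zero on $I_p$ and equals $D$ outside $J_p$. On $J_p\setminus I_p$ it is the average of $\rho_t''$ between $z_t$ and $z_t+u_t$.

Multiply the objective in (3.1) by $N$ and regard it as a function of $\Delta$. Its gradient at the surrogate solution is $X^T\nu$, where $\nu_t=n_t(u_t)$ outside $J_p$ and $\nu_t=0$ on $J_p$. By A2, $|n_t(x)|\le K\min(|x|,x^2)$.

Let $\bar D$ be zero on $I_p$. Elsewhere let it be the average of $\rho_t''$ between $z_t+u_t$ and $z_t+u_t+e_t$. Then

$$e=-A(\bar D)\nu,\qquad|e|^2\lesssim|\nu|^2\lesssim\sum_{t\notin J_p}\psi(u_t).\tag{3.14}$$

Let $v_t=\rho_t'(z_t+u_t)$ on $I_p$ and $v_t=0$ elsewhere, and put $\bar w=A(\bar D)v$. Let $\mathcal E_p$ be the contribution of block $p$ to $C_I-NC(h)$. Since $v^Te=-\bar w^T\nu$, Taylor's formula gives

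$$|\mathcal E_p+\bar w^T\nu|\le K|e|^2 .\tag{3.15}$$

Let $D''$ equal $\bar D$ on $J_p$ and $D$ elsewhere, and put $w=A(D'')v$. By (2.5),

$$\bar w-w=A(\bar D)(D''-\bar D)w .$$

The diagonal of $D''-\bar D$ vanishes on $J_p$. Elsewhere it is at most $K\min(1,|u_t|+|e_t|)$ in absolute value. By (3.7) and (3.14),

$$|\bar w-w|^2\lesssim\sum_{t\notin J_p}[\psi(u_t)+\psi(w_t)] .$$

Insert this in (3.15), use the Cauchy–Schwarz inequality, and sum over $p$. The result is

$$\Big|C_I-NC(h)+{\sum}'w_{tp}\,n_t(u_{tp})\Big|\lesssim{\sum}'\big[\psi(u_{tp})+\psi(w_{tp})\big].\tag{3.16}$$

*Step 2: localization.* The family $(g^{(p)})$ is flat, so Lemma 3.2 applies to the vectors $u$. On $I_p$, the difference $v_t-g_t$ equals $u_t$ times a number in $[0,K]$. Hence the vectors $v$ form a flat family, and Lemma 3.2 applies to the vectors $w$ as well.

We obtain $\kappa$ with $1\le\kappa\lesssim b$, and matrices $F,G\in\mathcal F$, with the following property. Put $U=A^\circ(D)F$, $W=A^\circ(D)G$, $\tilde u=u/\kappa$ and $\tilde w=w/\kappa$. Then

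$${\sum}'\big[(\tilde u_{tp}-U_{tp})^2+(\tilde w_{tp}-W_{tp})^2\big]\lesssim\Lambda .\tag{3.17}$$

Lemma 3.1 is uniform, so it applies although $D$, $F$ and $G$ depend on the data. By (3.7), (3.9) and (3.17),

$${\sum}'\big[\psi(\tilde u_{tp})+\psi(\tilde w_{tp})\big]\lesssim\Lambda .\tag{3.18}$$

The right side of (3.16) is therefore $\lesssim b^4\Lambda$. By (3.14), so is the sum of $|e|^2$ over the blocks. This proves the assertion about the individual predictions.

*Step 3: the cubic term.* Put $\alpha_t=\rho_t'''(z_t)$. For all real $x,y$,

$$\Big|\kappa y\,n_t(\kappa x)-\tfrac12\kappa^3\alpha_t\Gamma(x,y)\Big|\le C\kappa^4[\psi(x)+\psi(y)].\tag{3.19}$$

If $|x|,|y|\le1$, this follows from Taylor's formula. Otherwise both terms on the left are at most $C\kappa^3\max(x^2,y^2)$ in absolute value, which again gives (3.19).

Next, Taylor's formula for $\Gamma$, together with (3.8), (3.9) and (3.17), gives

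$${\sum}'\big|\Gamma(\tilde u_{tp},\tilde w_{tp})-\Gamma(U_{tp},W_{tp})\big|\lesssim\Lambda .$$

Combining this with (3.10), (3.18) and (3.19), we find

$$\Big|{\sum}'w_{tp}\,n_t(u_{tp})\Big|\lesssim b^4\Lambda .$$

Substitution in (3.16) and division by $N$ prove (a).

*Step 4: proof of (b).* Define a norm on $\mathbb R^N$ by

$$\Phi(x)=\inf_{x=x'+x''}\big\{(d/N)^{1/2}N^{1/6}|x'|_3+|x''|\big\},$$

where $|\cdot|_3$ is the $\ell^3$ norm. It is 1-Lipschitz. Apply Lemma 2.1 to the maps $\xi\mapsto X\Delta$ with $|\Delta|\le1$. Here $n=d$, $\sigma=CN^{-1/2}$ and $\mu\le C(d/N)^{1/2}$. Hence $\Phi(X\Delta)\lesssim(d/N)^{1/2}|\Delta|$, uniformly in $\Delta$.

Let $\chi(x)=\min(x^2,|x|^3)$. Since $\chi(x'+x'')\le8(|x'|^3+|x''|^2)$ for scalars, it follows that

$$\sum_t\chi\big((X\Delta)_t\big)\lesssim N^{-1/2}|\Delta|^3+\frac dN|\Delta|^2 .\tag{3.20}$$

By (3.14) and (3.15),

$$|\mathcal E_p|\lesssim\sum_t[\chi(u_t)+\chi(\bar w_t)] .$$

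Now $u=X\Delta_1$ with $|\Delta_1|^2\lesssim|X^Tg^{(p)}|^2\lesssim NP_p$. Since $|v-g^{(p)}|\le K|u|$, also $\bar w=X\Delta_2$ with $|\Delta_2|^2\lesssim NP_p$. Thus (3.20) gives $|\mathcal E_p|\lesssim NP_p^{3/2}+dP_p$. Summing over $p$ and dividing by $N$ proves (b). ●

The theorem indicates how to choose the margin.

**Corollary 3.1** Let A1–A3 hold, let $b$ be bounded, and take $h=\lceil c^{-1}\ln k\rceil$. Then, with $\eta=1+h/m$,

$$\Big|\frac1NC_I-C(h)\Big|\lesssim\min\Big\{\frac{\eta^2}k,\ \frac{\eta}{\sqrt k}\Big(P+\frac dN\Big)\Big\}.$$

*Proof:* The first bound follows from (3.5). Since $P_p\lesssim1/k$, the right side of (3.6) is $\lesssim Pd/N+P/\sqrt k$. It remains to note that $\min(Pd/N,\eta^2/k)\le\eta\,(Pd/(Nk))^{1/2}$. ●

For $m\ge\ln k$ the error is thus $O_p(1/k)$. For every block length, it is negligible compared with $P+d/N$ as $k\to\infty$.

**Remark 3.3** For fixed $d$, the estimate (3.8) of Stoica et al. amounts to $P_p=O(m/N^2)$. With terms of this size, (3.6) is of order $1/(k^2m^{3/2})$, compared with their $1/(k^2m)$. This gain in low dimension is due to the Newton step; compare Wilson et al. (2020). ●

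**Model structure selection rule:** Fit each candidate structure once, solve (3.3) for each block, and select a structure for which (3.4) is least. ●

Suppose that $M$ candidates satisfy A1–A3 with a common $K$ and a common bound on $b$. For every fixed $q$, the largest of their variables $\Xi$ is $O_p(M^{1/q})$. The value of $C_I/N$ for the selected structure therefore exceeds the least such value by $O_p(M^{1/q}\Lambda/N)$. The candidates need not be nested.

## 4 SHARPNESS OF THE REMAINDER

We now show that both terms in (3.5) are needed. Throughout this section,

$$d=N,\qquad\varphi_t=(\xi_t+\xi_{t-1})/\sqrt2,\tag{4.1}$$

where the $\xi_t$ are independent standard Gaussian vectors. Then A1 holds with $K=2$, and $\|X\|\le3$ with probability tending to one.

**Theorem 4.1** Let the regressors be given by (4.1), and let $a=0$.

(a) Let $\lambda=1$ and $h\le N/4$. There is an absolute constant $c>0$ with the following property for all large $N$. With probability at least $1/2$, some losses satisfying A2, with $K=2$ and $b=1$, give

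$$C(h)-\frac1NC_I\ge\frac ck .$$

If $h=0$, the right side can be replaced by $c(1/k+1/m)$.

(b) Let $m=1$ and $\rho_t(z)=\ln\cosh(1-z)$ for all $t$. For each sufficiently large fixed $\lambda$ there is $c_\lambda>0$ such that

$$\Pr\big(|C_I/N-C(0)|\ge c_\lambda\big)\to1 .$$

*Proof:* (a) Choose a set $\mathcal P$ of blocks, and a set $T$ of instants that meets no $J_p$ with $p\in\mathcal P$. Let $g$ be the indicator vector of the union of the chosen blocks, and put $z=-XX^Tg$.

Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''(x)=\sin^2x$. Then $x\omega'(x)\ge c\psi(x)$. Take

$$\rho_t(x)=g_tx\quad(t\notin T),\qquad\rho_t(x)=\omega(x-z_t)\quad(t\in T).$$

The fit is $\sqrt N\hat\theta=-X^Tg$. Its fitted values are $z$, its scores are $g$, and $D=0$. Blocks outside $\mathcal P$ have zero scores and contribute no error.

For $p\in\mathcal P$, put $r_p=\sum_{t\in I_p}x_t$. The surrogate problem has solution $\Delta=r_p$. The exact solution satisfies

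$$\Delta=r_p-\zeta,\qquad\zeta=\sum_{t\in T}x_t\,\omega'(x_t^T\Delta).$$

The losses on $I_p$ are linear. The contribution of this block to $NC(h)-C_I$ is therefore

$$r_p^T\zeta=\Delta^T\zeta+|\zeta|^2\ge c\sum_{t\in T}\psi(x_t^T\Delta)+|\zeta|^2 .$$

On the event $\|X\|\le3$, (3.7) and $r_p=\Delta+\zeta$ now give

$$NC(h)-C_I\ge c\sum_{p\in\mathcal P}\sum_{t\in T}\psi(x_t^Tr_p).\tag{4.2}$$

We shall use a consequence of Markov's inequality. If each of several events has probability at least $0.9$, then at least half of them occur with probability at least $0.8$.

First let $\mathcal P$ consist of the first $\lfloor k/2\rfloor$ blocks, and let $T=\{t:t>3N/4\}$. For these pairs, $x_t$ and $r_p$ are independent Gaussian vectors with covariances $\mathrm{Id}/N$ and $(2m-1)\mathrm{Id}/N$. Hence $|x_t^Tr_p|\ge ck^{-1/2}$ with probability at least $0.9$. With probability at least $0.8$, the sum in (4.2) is then at least $cNk\cdot k^{-2}=cm$. This gives the bound $c/k$.

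It remains to treat $h=0$ and $m\le k$, in which case $k\ge\sqrt N$. Let $\mathcal P$ consist of the odd $p<k$, and let $T=\{pm+1:p\in\mathcal P\}$. The variable $x_{pm+1}^Tr_p$ has mean $1/2$ and variance at most $4/k$. For large $N$ it exceeds $1/4$ with probability at least $0.9$. With probability at least $0.8$, the sum in (4.2) is then at least $ck$. This gives the bound $c/m$.

(b) Write $\rho$ for the common loss, put $H=XX^T$, and work on the event $\|X\|\le3$. The implied constants below are absolute, and $\lambda\ge1$.

Every $p$-admissible $D'$ with entries at most one satisfies $\|A(D')-H/\lambda\|=O(\lambda^{-2})$. In Step 1 of the preceding section, with $I_p=\{p\}$, we have $v_p=g_p+O(1/\lambda)$. Hence both $u$ and $\bar w$ equal $g_p/\lambda$ times the $p$th column of $H$, up to a vector of norm $O(\lambda^{-2})$.

For $t\ne p$ we have $\nu_t=\frac12\rho'''(z_t)u_t^2+O(|u_t|^3)$. Thus (3.14) and (3.15) give

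$$\mathcal E_p=-\frac{\rho'(z_p)^3}{2\lambda^3}\sum_{t\ne p}\rho'''(z_t)H_{tp}^3+O(\lambda^{-4}).$$

Since $z=-Hg/\lambda$, we have $\sum_t|z_t|=O(N/\lambda)$. Also $\sum_t|H_{tp}|^3=O(1)$ for every $p$. Replacing $z_p$ and $z_t$ by zero therefore changes $\sum_p\mathcal E_p$ by $O(N\lambda^{-4})$.

Finally, $H_{tp}\to1/2$ in every $L^q$ when $|t-p|=1$, while $E|H_{tp}|^3=O(N^{-3/2})$ when $|t-p|>1$. Hence $N^{-1}\sum_p\sum_{t\ne p}H_{tp}^3\to1/4$ in probability, and

$$\frac1NC_I-C(0)=-\frac{\rho'(0)^3\rho'''(0)}{8\lambda^3}+O(\lambda^{-4})+o_p(1).$$

Since $\rho'(0)\rho'''(0)\ne0$, the assertion follows. ●

In fixed dimension, the remainder of Stoica et al. is least for $m=1$. In the present setting, the worst-case error of the Newton step is least when $m$ is of order $\sqrt N$. Part (b) shows that for $m=1$ it need not tend to zero, even with fixed outputs. In that same example, the margin of Corollary 3.1 reduces the error to $O_p(\ln^2N/N)$.

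## 5 CONCLUDING REMARKS

Under A1–A3 and with bounded scores, block cross-validation can be approximated from one fit whenever the number of blocks tends to infinity. This holds in high dimension, for every block length, and however the outputs were generated.

Deleting a block has two effects on the remaining fitted values. One is spread over the whole record, and it can be linearized. The other is confined to the neighbours of the block and may be of order one. The system (3.3) keeps the exact losses where this second effect is appreciable.

The results concern the approximation of $C_I$. They do not address how well $C_I$ estimates future prediction error under dependence. Non-Gaussian regressors, a growing number of lags, and nonconvex predictors remain open for this approach.

## REFERENCES

Beirami, A., Razaviyayn, M., Shahrampour, S. and Tarokh, V., 2017, *Advances in Neural Information Processing Systems*, vol. 30.

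Bellec, P.C., 2025, arXiv:2501.02624; 2026, arXiv:2611.21877.

Burman, P., Chow, E. and Nolan, D., 1994, *Biometrika*, vol. 81, 351.

Chatterjee, S., 2009, *Probab. Theory Related Fields*, vol. 143, 1.

Combes, J.M. and Thomas, L., 1973, *Comm. Math. Phys.*, vol. 34, 251.

Dudley, R.M., 1967, *J. Funct. Anal.*, vol. 1, 290.

Ghosh, S., Stephenson, W.T., Nguyen, T.D., Deshpande, S.K. and Broderick, T., 2020, arXiv:2006.12669.

Giordano, R., Stephenson, W., Liu, R., Jordan, M.I. and Broderick, T., 2019, *Proc. AISTATS*; arXiv:1806.00550.

Ledoux, M., 2001, *The Concentration of Measure Phenomenon* (Providence: American Mathematical Society).

Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D.P., Yang, H. and Zhang, W., 2026, arXiv:2610.27502.

Pastur, L. and Shcherbina, M., 2011, *Eigenvalue Distribution of Large Random Matrices* (Providence: American Mathematical Society).

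Pisier, G., 1986, In: *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206, 167 (Berlin: Springer).

Pregibon, D., 1981, *Ann. Statist.*, vol. 9, 705.

Racine, J., 2000, *J. Econometrics*, vol. 99, 39.

Rad, K.R. and Maleki, A., 2020, *J. R. Statist. Soc. B*, vol. 82, 965.

Rubinstein, I. and Hopkins, S.B., 2026, *Proc. ICML*; arXiv:2512.12572.

Stoica, P., Eykhoff, P., Janssen, P. and Söderström, T., 1985, *Model-Structure Selection by Cross-Validation*, Report ER 85/08, Eindhoven University of Technology.

Stone, M., 1977, *J. R. Statist. Soc. B*, vol. 39, 44.

Wilson, A., Kasy, M. and Mackey, L., 2020, *Proc. AISTATS*; arXiv:2003.00617.

Zou, H., Auddy, A., Kwon, Y., Rad, K.R. and Maleki, A., 2025, *Certified Data Removal Under High-Dimensional Settings*, preprint.

**TABLE 1** Single-fit approximations to refitting and to cross-validation.

| Reference | Dimension | Deleted points | Serial dependence | Remarks |
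|---|---|---|---|---|
| Stone (1977) | fixed | $m=1$ | no | Equivalence with Akaike's criterion |
| Stoica et al. (1985) | fixed | any $m$, large $k$ | yes | General smooth models; remainder $1/(k^2m)$ |
| Giordano et al. (2019); Wilson et al. (2020) | enters the constants | folds | yes | Deterministic bounds |
| Ghosh et al. (2020) | enters the constants | points or segments | yes | Structured models |
| Rad and Maleki (2020) | $d\propto N$ | $m=1$ | no | Newton step |
| Bellec (2025, 2026); Lin et al. (2026) | high | $m=1$ | no | Nonsmooth penalties |
| Zou et al. (2025) | $d\propto N$ | $m\ll N^{1/3}$ | no | Parameter error of Newton steps |
| Rubinstein and Hopkins (2026) | $d\ll\sqrt N$ | $m\ll\sqrt N$ | no | Sharp parameter errors for Gaussian logistic regression |
| This paper | any, subject to A1 and A3 | any $m$ | yes, Gaussian | Smooth convex losses; (3.5) for all outputs; lower bounds |
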